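# Limiting the Critic to an RKHS Can Increase the Variance of Variational Estimates of Mutual Information: A Sharp Threshold and the Worst-Case Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sreekar, Tiwari and Namboodiri proposed to lower the variance of variational mutual information estimates by limiting the critic to a learned spectral RKHS. We determine how far a guarantee of this kind can go. We take the critic that maximizes the population Donsker–Varadhan bound, and compare the variance of its normalized partition function estimate with that of the unrestricted optimal critic. For spectral critics of unlimited width and Fourier $\ell_1$ norm at most $M$, the restriction is harmless for every distribution if and only if $e^M\le 1+2M$. For large $M$, the worst increase over all dimensions and joint distributions is a factor $\exp(2M-\Theta(\sqrt M))$, and it occurs for nearly independent variables. A factor $(1-o(1))e^M/(8M)$ already occurs for scalar variables and $O(M^4)$ features. The Gaussian kernel also admits an exponential increase. In contrast, a class that is closed under soft clipping never increases this variance. For closed convex classes on a finite set that allow constant shifts, this condition is also necessary if the guarantee must hold for all pairs of distributions.

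## I. Introduction

The mutual information (MI) of two random variables $X$ and $Y$ is
$$I(X;Y)=\mathbb E_P\log r,\qquad r=\frac{dP}{dQ},$$
where $P$ is their joint distribution and $Q$ is the product of its marginals. Variational estimators fit a critic $f$ to $\log r$ and then average $e^f$ over samples from $Q$. This average, the partition function estimate, is their main source of variance [2].

Sreekar et al. [1] attribute the variance to the complexity of the critic's hypothesis space. They limit the critic to a reproducing kernel Hilbert space (RKHS) obtained by Automated Spectral Kernel Learning (ASKL) [3], and they control its norm. They prove Rademacher generalization bounds and observe lower variance on Gaussian benchmarks. Their bounds contain the factors $e^M$ and $e^{2M}$, where $M$ bounds the critic, and so do not compare the restricted critic with the unrestricted one. One would like to strengthen them to say that the restriction trades bias for variance, or at least that the variance stays small when the MI is small.

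We show that such a strengthening holds for small norms and fails beyond an explicit threshold. Let $\Lambda(M)$ be the largest factor by which limiting the critic to the spectral ball of radius $M$ multiplies the variance of the partition function estimate. Here both critics are optimal for the population objective, and width and dimension are unrestricted. We prove
$$\Lambda(M)=1\iff M\le 1.2564\ldots,\qquad\quad \log\Lambda(M)=2M-\Theta(\sqrt M)\quad(M\to\infty).$$
Every critic bounded by $M$ has normalized variance at most $e^{2M}$. So the optimal spectral critic can be almost as bad as an arbitrary bounded function, and this happens even when $0\le r\le2$ and the MI tends to zero.

The reason is that a cheap representation of a nearly flat function may use many cosines that align at a rare point. The objective charges for the resulting spike through $e^f$, while the variance charges for it through $e^{2f}$. We also identify a property of the hypothesis space that prevents this, and a learned kernel that has it.

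Section II reviews earlier work and Section III fixes the setting. Section IV states the guarantees, and Section V gives the examples that show their sharpness. The proofs are in the Appendix.

## II. Related Work

### A. Mutual Information Estimation

The estimators we consider are due to Nguyen et al. [4] (NWJ) and Belghazi et al. [5] (MINE), and were unified by Poole et al. [6]. The closest result to ours is that of Song and Ermon [2], who show that the unrestricted critic has partition function variance at least $e^{I}-1$. They note that other critics can lower this variance at the cost of bias, and they propose clipping. McAllester and Stratos [7] limit the size of any distribution-free lower confidence bound on MI. Both obstructions require large MI. Ours is created by the hypothesis space and is present when the MI is close to zero.

Error bounds for restricted critics appear in [1], [8] and [9]. They bound the error from above in terms of the size of the class. We know of no earlier bound on the ratio of the restricted variance to the unrestricted one.

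### B. Kernel Learning and Regularized Density Ratios

The optimality conditions for a restricted critic are known from regularized maximum entropy [10] and restricted divergences [11], [12]. We use them in reverse, to build distributions for which a chosen critic is optimal.

Several other ingredients are classical. Our threshold comes from a majorant series argument like Bohr's [13]. The scale $\sqrt M$ comes from an extremal problem for power series with bounded coefficients, of the type studied by Borwein, Erdélyi and Kós [14]. The scalar example uses random sets with small Fourier coefficients [15]. Our characterization of safe classes uses Nagumo's invariance argument [16], and parallels the Beurling–Deny description of Dirichlet norms by contractions [17]. We prove every version that we need.

## III. Preliminary

### A. Variational Lower Bounds and Their Variance

Write $z=(x,y)$ and $V(h)=\operatorname{Var}_Q(h)$, and assume $V(r)<\infty$. For a bounded critic $f$, put
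$$Z_f=\mathbb E_Qe^f,\qquad g_f=e^f/Z_f,\qquad I_{DV}(f)=\mathbb E_Pf-\log Z_f\le I(X;Y).$$
A critic is *optimal in* a class $\mathcal F$ if it maximizes $I_{DV}$ over $\mathcal F$.

Given independent samples $z_1,\dots,z_n\sim P$ and $z_1',\dots,z_m'\sim Q$, consider
$$\hat I(f)=\frac1n\sum_i f(z_i)-\log Z_f-\frac1m\sum_i g_f(z_i')+1 .$$
This is the TUBA estimate of [1], [6] at its best baseline $a=Z_f$, which MINE tracks by a moving average. It is also the NWJ estimate with the best output bias. It is unbiased for $I_{DV}(f)$, and
$$\operatorname{Var}\hat I(f)=\frac{\operatorname{Var}_P(f)}n+\frac{V(g_f)}m. \tag{1}$$
Thus (1) describes a converged critic evaluated on a fresh batch. If $|f|\le M$, the first term is at most $M^2/n$. We study the second term.

The unrestricted optimal critic $\log r$ has $g_f=r$. Since $r\log^2r\le(r-1)^2$, its total variance is at most $V(r)(1/n+1/m)$. When $n=m$, a lower bound on $V(g_f)/V(r)$ therefore also bounds the ratio of total variances, up to a factor 2.

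### B. Spectral Critics

An ASKL critic of width $D$ has the form
$$f(z)=\frac1{\sqrt{2D}}\sum_{j=1}^Dw_j\left[\cos(\omega_j^\top z+b_j)+\cos(\omega_j'^\top z+b_j')\right].$$
We treat the phases as free parameters, whereas [1] samples them once. Define the *spectral ball*
$$\mathcal A_M=\Big\{z\mapsto\int\cos(\omega^\top z+b)\,d\alpha(\omega,b)\ :\ \alpha\text{ a signed measure of total mass }|\alpha|\le M\Big\}.$$
It is convex and symmetric, and its members are bounded by $M$. The product formula for cosines shows that $\mathcal A_1$ is closed under multiplication.

By Cauchy–Schwarz, every ASKL critic with $\|w\|_2\le M/\sqrt2$ lies in $\mathcal A_M$. Conversely, $\pm M$ times any average of $D$ cosines is such a critic. So $\mathcal A_M$ is the ASKL hypothesis space with trained frequencies and unlimited width.

The worst-case factor is
$$\Lambda(M)=\sup\frac{V(g_f)}{V(r)}.$$
The supremum is over all dimensions, all joint distributions with $0<V(r)<\infty$, and all $f$ that are optimal in $\mathcal A_M$.

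## IV. Theory and Approach

### A. Theoretical Guarantees

Let $M_*=1.2564\ldots$ be the positive root of $e^M=1+2M$.

**Theorem 1 (Threshold and worst-case factor).**

1. $\Lambda(M)=1$ for $0<M\le M_*$, and $\Lambda(M)>1$ for $M>M_*$.
2. There is an absolute constant $C$ such that, for all sufficiently large $M$,
$$e^{2M-C\sqrt M}\ \le\ \Lambda(M)\ \le\ 1+16\,e^{2M-\sqrt M/10}.$$

For the upper bounds, we observe that all powers of $f/M$ lie in $\mathcal A_1$. Optimality then forces the residual $P-g_fQ$ to correlate with $f/M$ at least as strongly as with any of these powers. Testing against $e^f$ gives the threshold, and testing against a second power series gives the $\sqrt M$ term. The details are in Appendix A. The lower bounds are Theorems 3 and 4 below.

In the units of [1], the threshold is $\|w\|_2\le0.888\ldots$. Since $I_{DV}(f)\le2M$ on $\mathcal A_M$, the spectral balls that are safe for every distribution cannot certify even 2.52 nats.

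### B. Choosing the Hypothesis Space

For $t>0$, define *soft clipping* by $S_tf=-\log(e^{-f}+t)$. It is a smooth version of $\min\{f,\log(1/t)\}$.

**Theorem 2 (Classes that never increase the variance).** Let $\mathcal F$ be a class of bounded measurable functions.

1. If $S_t\mathcal F\subset\mathcal F$ for all $t>0$, then every critic that is optimal in $\mathcal F$ satisfies $V(g_f)\le V(r)$. No convexity is needed.
2. Suppose that the domain is finite, and that $\mathcal F$ is closed, convex and invariant under adding constants. Suppose also that optimal critics satisfy $V(g_f)\le V(r)$ for all pairs $(P,Q)$ of full support, including pairs in which $Q$ is not the product of the marginals of $P$. Then $S_t\mathcal F\subset\mathcal F$ for all $t>0$.

The scalar map defining $S_t$ is 1-Lipschitz, so part 1 applies to bounded critics under a Lipschitz constraint. It also gives a learned kernel with the guarantee that ASKL lacks.

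**Corollary.** Let $\Psi$ be any family of measurable scalar features $\psi(x,y)$, and let $B>0$. Let $\mathcal F$ consist of the functions $c+h\circ\psi$, where $c\in\mathbb R$, $\psi\in\Psi$, and $h$ has norm at most $B$ in the RKHS of $e^{-|s-s'|}$ on $\mathbb R$. Then every critic that is optimal in $\mathcal F$ satisfies $V(g_f)\le V(r)$.

This is an RKHS constraint for the learned kernel $e^{-|\psi(z)-\psi(z')|}$. The family $\Psi$ may be a neural network of any size. Both proofs are in Appendix A.

## V. Examples

The following distributions depend on the radius. They are constructed in Appendix B.

### A. Scalar Variables

**Theorem 3.** For every $M>M_*$ there are scalar variables $X,Y$ and a critic
$$f(x,y)=\frac MD\sum_{j=1}^D\cos\big(\omega_j(x-y)\big)$$
that is optimal in $\mathcal A_M$ and has $V(g_f)>V(r)>0$. As $M\to\infty$, one can take $D=\lceil M^4\rceil$ and have
$$\sup|r-1|=O(M^{-1/2}),\qquad V(r)\sim\frac2{M^2},\qquad V(g_f)\ge(1-o(1))\frac{e^M}{4M^3}.$$

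The critic $f$ is also optimal in every subclass of $\mathcal A_M$ that contains it, and all optimal critics there have the same $g_f$. In particular, the theorem covers ASKL of width $D$ with $\|w\|_2\le M/\sqrt2$, whether the frequencies are trained or frozen at those of $f$. In the frozen case the Rademacher complexity is $O(M/\sqrt n)$. The restricted estimator nevertheless has more bias than the unrestricted one, and exponentially more variance.

### B. The Extremal Distribution

**Theorem 4.** For all sufficiently large $M$, there is a distribution in dimension $D=e^{O(\sqrt M)}$ with
$$0\le r\le2,\qquad 0<I(X;Y)\le V(r)\le e^{-\sqrt M},$$
that has the following property. Let $f_0=-\frac MD\sum_k\cos\pi(x_k-y_k)$. Every $f\in\mathcal A_M$ with $I_{DV}(f)\ge I_{DV}(f_0)$ satisfies
$$V(g_f)\ge e^{2M-C\sqrt M},$$
where $C$ is an absolute constant. A critic that is optimal in $\mathcal A_M$ exists.

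Here the critic is close to $-M$ on typical data and close to $+M$ at one rare value of $X$. A constant shift does not change $I_{DV}$, so one expects an optimal critic not to spend its norm on an offset of $-M$. The construction uses a Chebyshev polynomial to make the offset unavoidable.

### C. The Gaussian Kernel

**Theorem 5.** Consider the ball of radius $B$ in the RKHS of $e^{-\|z-z'\|^2/2}$ on $\mathbb R\times\mathbb R$. For all sufficiently large $B$, there is a joint distribution on nine points with $\sup|r-1|=O(1/B)$ for which every optimal critic in this ball has $V(g_f)\ge cB^{-5}e^{B/e}$. Here $c>0$ is an absolute constant.

## VI. Conclusion

Limiting the critic to a spectral ball reduces or preserves the partition function variance for all distributions exactly when $M\le M_*$. For large $M$ it can multiply that variance by $\exp(2M-\Theta(\sqrt M))$. A bound on complexity therefore does not guarantee variance reduction, while closure under soft clipping does.

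These are worst-case statements about the population objective, and the large variance comes from rare samples. They do not contradict the error bounds or the experiments of [1]. The upper bounds in Theorem 1 assume unlimited width. We have not analysed the feature-norm penalty of [1], or the logistic training used by its JS and SMILE estimators.

## Appendix A. Upper Bounds

Write $\langle\nu,h\rangle=\int h\,d\nu$.

**Lemma 1.** Let $f$ be bounded, and put $g=g_f$ and $\nu=P-gQ$. Then
$$V(r)-V(g)=2\langle\nu,g\rangle+\mathbb E_Q(r-g)^2, \tag{2}$$
$$\langle\nu,f\rangle+\mathrm{KL}(gQ\|Q)=I_{DV}(f)\le V(r). \tag{3}$$
The derivative of $I_{DV}$ at $f$ in a bounded direction $h$ is $\langle\nu,h\rangle$. A member $f$ of a convex class is optimal if and only if $\langle\nu,h-f\rangle\le0$ for all $h$ in the class. All optimal critics in a convex class have the same $g$, $Q$-almost surely.

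*Proof.* The two identities and the derivative are direct calculations. Jensen's inequality gives $I\le\log\mathbb E_Qr^2\le V(r)$. By Hölder's inequality, $I_{DV}$ is concave, and strictly so modulo functions that are $Q$-almost surely constant. ∎

**Proof of Theorem 2.** The curve $f_t=S_tf$ satisfies $f_0=f$ and $\dot f_t=-e^{f_t}$, uniformly on the domain. If $f$ is optimal and the curve stays in $\mathcal F$, then
$$0\ge\tfrac{d}{dt}I_{DV}(f_t)\big|_{t=0+}=-\langle\nu,e^f\rangle.$$
Part 1 now follows from (2).

For part 2, identify functions and measures with vectors. Let $\nu$ be any outer normal to $\mathcal F$ at a point $f$. Its entries sum to zero, because $\mathcal F$ is invariant under adding constants. Take $Q$ uniform and $P=g_fQ+s\nu$ with $s>0$ small. By Lemma 1, $f$ is optimal. The hypothesis and (2) give $2s\langle\nu,g_f\rangle+O(s^2)\ge0$, so $\langle\nu,e^f\rangle\ge0$.

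Now start the curve $f_t$ in $\mathcal F$, and let $p_t$ be its Euclidean projection onto $\mathcal F$. The vector $f_t-p_t$ is an outer normal at $p_t$. Since the exponential is increasing,
$$\frac d{dt}\,\frac12\|f_t-p_t\|^2=-\langle f_t-p_t,e^{f_t}\rangle\le-\langle f_t-p_t,e^{p_t}\rangle\le0.$$
Hence $f_t\in\mathcal F$ for all $t$. ∎

**Proof of the Corollary.** The squared RKHS norm is $\frac12\int(h^2+h'^2)$. The function $\tilde h=S_t(c+h)-S_t(c)$ satisfies $|\tilde h|\le|h|$ and $|\tilde h'|\le|h'|$. Thus $\mathcal F$ is closed under soft clipping. ∎

**Proof of the upper bounds in Theorem 1.** Let $f$ be optimal in $\mathcal A_M$, and define $g,\nu$ as in Lemma 1. Put $\lambda=\langle\nu,f\rangle/M$ and $u=-f/M$. By Lemma 1, $|\langle\nu,h\rangle|\le\lambda$ for all $h\in\mathcal A_1$. In particular,
$$\langle\nu,1\rangle=0,\qquad\langle\nu,u\rangle=-\lambda,\qquad|\langle\nu,u^k\rangle|\le\lambda\quad(k\ge2). \tag{4}$$
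Expanding $e^f=e^{-Mu}$ gives $\langle\nu,e^f\rangle\ge\lambda(1+2M-e^M)$. Write $Z_f=e^{\Delta-M}$, where $\Delta\ge0$. Then (2) yields
$$V(g)\le V(r)+2\lambda e^{M-\Delta}(e^M-1-2M). \tag{5}$$
This proves $\Lambda(M)\le1$ for $M\le M_*$. Equality is attained when $X,Y\in\{0,1\}$ have uniform marginals and $r\propto e^{M\cos\pi(x-y)}$.

Now let $M\ge3$. By (5), it suffices to prove
$$\lambda e^{-\Delta}\le8e^{-\sqrt M/10}\,V(r). \tag{6}$$
By (3), $\lambda\le V(r)/M$, which gives (6) when $\Delta\ge M/10$. So assume $\Delta<M/10$. Put $u_0=1-\Delta/M\in(0.9,1]$, and define
$$\varphi(v)=\exp\Big(-\frac1{100(1-v)}\Big),\qquad\Phi(u)=\int_{u_0}^u(u-v)\varphi(v)\,dv\ \ge0 .$$

*Lower bound on $\mathbb E_P\Phi(u)$.* The function $\varphi$ is analytic and bounded by 1 in the unit disc. Its Taylor coefficients therefore satisfy $\sum\varphi_k^2\le1$. Write $\Phi(u)=\sum b_ku^k$. Since $\Phi''=\varphi$, Cauchy–Schwarz gives
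$$\sum_{k\ge2}|b_k|=\sum_{k\ge0}\frac{|\varphi_k|}{(k+1)(k+2)}\le\sqrt{\pi^2/3-3}<0.54 .$$
Also $-b_1=\int_0^{u_0}\varphi\ge0.9e^{-0.1}>0.81$. By (4) and the nonnegativity of $\Phi$,
$$\lambda/4\le\langle\nu,\Phi(u)\rangle\le\mathbb E_P\Phi(u). \tag{7}$$

*Upper bound on $\mathbb E_P\Phi(u)$.* Put $s=\log g=M(u_0-u)$ and $s_+=\max\{s,0\}$. For $v$ between $u$ and $u_0$, we have $1-v\le(\Delta+s_+)/M$. The inequality $M/(100t)+t/4\ge\sqrt M/10$, applied with $t=\Delta+s_+$, gives
$$\Phi(u)\le\kappa\,\frac{s^2}{2M^2}\,e^{s_+/4},\qquad\kappa=e^{\Delta/4-\sqrt M/10}.$$
Let $H=|\sqrt g-1|$. If $s\ge0$, then $H=2e^{s/4}\sinh(s/4)\ge\frac s2e^{s/4}$. If $s<0$, then $|s|\le\Delta$ and $H\ge|s|/(2+|s|)$. In both cases $\frac{|s|}Me^{s_+/4}\le H$. Since also $|s|\le2M$, we obtain $\Phi(u)\le\kappa\min\{H,H^2\}$.

The squared Hellinger distance is at most the KL divergence, so (3) gives $\mathbb E_QH^2\le V(r)$. Therefore
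$$\mathbb E_P\Phi(u)\le\kappa\,\mathbb E_QH^2+\kappa\,\mathbb E_Q\big[H\,|r-1|\big]\le2\kappa V(r).$$
With (7), this proves (6). ∎

## Appendix B. Lower Bounds

We build the spectral examples on finite groups. For $G=\mathbb Z_N^d\times\mathbb Z_N^d$, let $\mathcal A_M(G)$ be the set of real functions whose Fourier coefficients have $\ell_1$ norm at most $M$. Each such function extends to a periodic member of $\mathcal A_M$. The next lemma, a Fejér kernel argument, shows that other real frequencies do not help.

**Lemma 2.** Every distribution on $G$ is the law of the residues of some integer-valued pair $(X,Y)$ with the following properties.

- The ratio $r$ is the periodic extension of the ratio on $G$.
- For each $f\in\mathcal A_M$, the conditional mean $f^\circ$ of $f$ given the residues is the same under $P$ and $Q$, and it lies in $\mathcal A_M(G)$.

Consequently $I_{DV}(f)\le I_{DV}(f^\circ)$, and every optimal critic in $\mathcal A_M(G)$ extends to an optimal critic in $\mathcal A_M$.

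*Proof.* Let $\mu$ be the Fejér distribution on $\mathbb Z$, whose characteristic function is $\hat\mu(\omega)=(1-N|\omega|/\pi)_+$ for $|\omega|\le\pi$. If $W\sim\mu$, then $W\bmod N$ is uniform, and
$$\mathbb E\big[e^{i\omega W}\mid W\equiv v\big]=\sum_{j=0}^{N-1}\hat\mu(\omega-2\pi j/N)\,e^{2\pi ijv/N}.$$
At most one term is nonzero. As a function of $v$, this is a character times a number in $[0,1]$.

Replace each coordinate, independently, by a draw from $\mu$ conditioned on its residue. This operation preserves product measures and density ratios. The conditional mean of any cosine then lies in $\mathcal A_1(G)$. The last assertions follow from Jensen's inequality. ∎

### Proof of Theorem 3

Let $N\ge4D^2$, and draw $k_1,\dots,k_D$ independently and uniformly from $\mathbb Z_N$. On $\mathbb Z_N$, put
$$F(t)=2\sum_j\cos(2\pi k_jt/N),\qquad f=\frac M{2D}F.$$
With probability at least $1/2$, the residues $\pm k_j$ are distinct and nonzero. By Hoeffding's inequality, with probability at least $3/4$,
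$$|f(t)|\le\eta:=M\sqrt{2\log(8N)/D}\qquad\text{for all }t\ne0.$$
Fix a draw with both properties. Let $\mathbb E$ denote the uniform average over $t$. Then $f(0)=M$, $\mathbb Ef=0$ and $\mathbb Ef^2=M^2/(2D)$. When $\eta\le1$, it follows that
$$\mathbb Ee^f=1+O(M^2/D+e^M/N). \tag{8}$$

Define
$$g=\frac{e^f}{\mathbb Ee^f},\qquad h=1+2F-N\mathbf 1_{\{0\}},\qquad r=g+\lambda h,$$
where $\lambda>0$ will be chosen so that $r>0$. Let $(X,Y)$ have density $r(x-y)$ with respect to the uniform law on $\mathbb Z_N^2$. Both marginals are uniform.

The Fourier coefficients of $h$ equal $0$ at zero, $1$ at each $\pm k_j$, and $-1$ elsewhere. So the residual $\nu=\lambda h(x-y)Q$ pairs with each character to give at most $\lambda$ in absolute value, and $\langle\nu,f\rangle=\lambda M$. By Lemmas 1 and 2, $f(x-y)$ is optimal in $\mathcal A_M$.

*The threshold.* Fix $M>M_*$, take $N=D^3$, and let $D\to\infty$. Then $\eta\to0$ and $\mathbb Ee^f\to1$. Since $\mathbb E|Ff|=\mathbb E[Ff]=M$, separating the point $t=0$ gives
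$$\mathbb E[Fe^f]=M+O(\eta M)+O(De^M/N)\to M.$$
Hence $\mathbb E[he^f]\to1+2M-e^M<0$. Fix a large $D$ and then a small $\lambda$. Then $r$ is positive and nonconstant, and (2) gives
$$V(r)-V(g)=2\lambda\,\mathbb E[hg]+\lambda^2\,\mathbb Eh^2<0.$$

*Large $M$.* Take
$$D=\lceil M^4\rceil,\qquad N=\lceil4De^M/M\rceil,\qquad\lambda=\frac{g(0)-1}{N-1-4D}.$$
Then $\eta=O(M^{-1/2})$. By (8), $g(0)\sim e^M$ and $\lambda\sim M/(4D)$. The choice of $\lambda$ makes $r(0)=1$. Uniformly for $t\ne0$,
$$r-1=(g-1)+\lambda+2\lambda F=(2+o(1))f+O(M^2/D).$$
Therefore $\sup|r-1|=O(M^{-1/2})$ and $V(r)\sim4\,\mathbb Ef^2\sim2/M^2$. Finally,
$$V(g)\ge\frac{(g(0)-1)^2}N\sim\frac{e^M}{4M^3}.\qquad∎$$

### Proof of Theorem 4

We work on $\{\pm1\}^D\times\{\pm1\}^D$ and apply Lemma 2 with modulus 2 at the end. The characters are $\chi_{T,T'}=x^Ty^{T'}$, where $x^T=\prod_{k\in T}x(k)$. The reference critic is
$$f_0=-\frac MD\sum_kx(k)y(k).$$
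All implied constants are absolute, and $M$ is large.

**Step 1: Parameters.** Put
$$q=\lceil\sqrt M\rceil,\quad\theta=\cos(\pi/q),\quad\rho=\theta^{q/2},\quad N=\lceil e^{7q}\rceil,\quad D=N^3,\quad\epsilon=M^{-2}.$$
Then $\rho^2\ge1-\pi^2/(2q)$ and $\rho\le e^{-\pi^2/(4q)}$. Let
$$R(v)=\tfrac12\big(\cos(q\arccos v)-1\big)=\sum_{\ell=0}^qc_\ell v^\ell .$$
We have $R(1)=0$, $R(\theta)=-1$ and $|R|\le1$ on $[0,1]$. The Chebyshev recurrence gives $1\le L:=\sum|c_\ell|\le3^q$.

**Step 2: A random codebook.** Independently for $i=1,\dots,N$, draw $\ell_i$ with probability $|c_\ell|/L$, and put $\sigma_i=\operatorname{sign}c_{\ell_i}$. Then draw $x_i,y_i\in\{\pm1\}^D$ with independent coordinate pairs satisfying
$$\mathbb Ex_i(k)=\mathbb Ey_i(k)=\rho,\qquad\mathbb E\,x_i(k)y_i(k)=\theta^{\ell_i}.$$
Such a pair of signs exists because $\rho^2\le\theta^{\ell_i}\le1$. Averaging over $\ell_i$ gives
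$$\mathbb E\big[\sigma_ix_i^Ty_i^{T'}\big]=L^{-1}R\big(\theta^{|T\cap T'|}\big)\,\rho^{|T\triangle T'|}. \tag{9}$$
In particular, this vanishes when $T\cap T'=\emptyset$.

We fix a codebook with the following properties.

- **(a)** For $|T|+|T'|\le q^2$, the average of $\sigma_ix_i^Ty_i^{T'}$ over $i$ is within $\epsilon/(4L)$ of (9).
- **(b)** For each $k$, the averages of $x_i(k)$ and $y_i(k)$ over $i$ are within $\epsilon$ of $\rho$.
- **(c)** The number $x_i^\top y_j/D$ is within $1/(MN)$ of $\rho^2$ if $i\ne j$, and of $\theta^{\ell_i}$ if $i=j$.

These hold with probability tending to one, by Hoeffding's inequality. For (a) and (b) there are $e^{O(q^3)}$ events, each failing with probability at most $2\exp(-N\epsilon^2/(32L^2))$, and $N/L^2\ge e^{4q}$. For (c) there are $N^2$ events, each failing with probability at most $2\exp(-N/(2M^2))$.

**Step 3: A signed measure that favours $f_0$.** Let $K_i$ be the law of $x_i$ after its coordinates are multiplied by independent signs of mean $\rho$. Define $K_i'$ from $y_i$ in the same way. Let $K$ and $K'$ be the averages of these laws over $i$, and put $Q_0=K\otimes K'$. For $v\in\mathbb R^N$, define
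$$\Gamma(v)=\frac1N\sum_iv_i\,(K_i-K)\otimes(K_i'-K').$$
This signed measure has zero marginals.

We say that $N^{-2}\sum_{ij}p_{ij}K_i\otimes K_j'$ has *weights* $p_{ij}$, and we write $\operatorname{av}$ for the average over $(i,j)$. The measure $Q_0$ has weights $1$. The measure $\Gamma(v)$ has weights $Nv_i\delta_{ij}+O(\|v\|_\infty)$.

Put $\nu_0=L\,\Gamma(\sigma)$. Then $\langle\nu_0,\chi_{T,T'}\rangle$ is $L\rho^{|T|+|T'|}$ times the average over $i$ of $\sigma_i$ multiplied by the centred values of $x_i^T$ and $y_i^{T'}$. Expand this product into four terms and use (a). For $|T|+|T'|\le q^2$, we get
$$\Big|\langle\nu_0,\chi_{T,T'}\rangle-\rho^{|T|+|T'|+|T\triangle T'|}R\big(\theta^{|T\cap T'|}\big)\Big|\le\epsilon .$$
For larger sets, $|\langle\nu_0,\chi_{T,T'}\rangle|\le4L\rho^{q^2}\le\epsilon$. Hence
$$\big|\langle\nu_0,x(k)y(k)\rangle+\rho^2\big|\le\epsilon\ \text{ for all }k,\qquad|\langle\nu_0,\chi\rangle|\le\rho^3+\epsilon\ \text{ for every other character.} \tag{10}$$

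**Step 4: A distribution that $f_0$ nearly fits.** Let $\tau_{ij}$ be the mean of $f_0$ under $K_i\otimes K_j'$. By (c),
$$\tau_{ij}=-M\rho^4-\Delta_i\delta_{ij}+O(1/N),\qquad\Delta_i:=M\rho^2(\theta^{\ell_i}-\rho^2)\in[0,5q].$$
Put $P_0=Q_0+\Gamma(v)/N$, where $v_i=e^{-\Delta_i}-1$. Its weights are
$$p_{ij}=e^{-\Delta_i\delta_{ij}}+O(1/N)>0.$$
So $P_0$ is a distribution with marginals $K$ and $K'$. Define $J(f)=\mathbb E_{P_0}f-\log\mathbb E_{Q_0}e^f$ and
$$\gamma_{ij}=\frac{e^{\tau_{ij}}}{\operatorname{av}e^{\tau}}=e^{-\Delta_i\delta_{ij}}\big(1+O(1/N)\big).$$
Data processing gives $J(f)\le\operatorname{av}(p\log p)$ for every $f$. Hoeffding's lemma, applied under each $K_i\otimes K_j'$, gives $J(f_0)\ge\operatorname{av}(p\log\gamma)-M^2/(2D)$. Moreover,
$$\operatorname{av}\Big(p\log\frac p\gamma\Big)\le\operatorname{av}\frac{(p-\gamma)^2}\gamma=O(N^{-2})\big(1+e^{5q}/N\big)=O(N^{-2}).$$
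Thus
$$J(f)\le J(f_0)+O(N^{-2})\qquad\text{for every }f. \tag{11}$$

**Step 5: The joint distribution.** Put $\lambda=e^{-5q}/(2LN)$ and $P_1=P_0+\lambda\nu_0$. The weights of $P_1$ lie in $(0,2)$, and they equal $1+O(1/N)$ for $i\ne j$.

Let $Q_*$ be the law under which $X=-\mathbf 1$ and $Y\sim K'$. With $\delta=e^{-2M}N^{-2}$, define
$$P=(1-\delta)P_1+\delta Q_*,\qquad Q=(1-\delta)Q_0+\delta Q_* .$$
Then $Q$ is the product of the marginals of $P$. The ratio $r$ is a conditional mean of the weights of $P_1$, with weight 1 assigned to the component $Q_*$. Hence $0\le r\le2$ and $V(r)=O(1/N)$. Also $\|P-Q_0\|_1=O(1/N)$.

Since $\delta e^{2M}=N^{-2}$, every $f$ with $|f|\le M$ satisfies
$$I_{DV}(f)=J(f)+\lambda\langle\nu_0,f\rangle+O(N^{-2}). \tag{12}$$
Note that $N^{-2}/\lambda=o(1/M)$. By (10), $\langle\nu_0,f_0\rangle\ge M\rho^2-1/M$. Using (11) with $f=0$, we conclude that $I_{DV}(f_0)>0$. In particular, $I(X;Y)>0$.

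**Step 6: Every good critic has a spike.** Lift $P$ by Lemma 2. An optimal critic exists because the ball on the finite group is compact. Let $f\in\mathcal A_M$ satisfy $I_{DV}(f)\ge I_{DV}(f_0)$. Then $f^\circ$ satisfies the same inequality, and (11) and (12) give
$$\langle\nu_0,f^\circ\rangle\ge M\rho^2-2/M.$$
Let $\alpha_k\ge0$ be the negative part of the coefficient of $x(k)y(k)$ in $f^\circ$, and put $A=\sum_k\alpha_k$. By (10),
$$\langle\nu_0,f^\circ\rangle\le A\rho^2+(M-A)\rho^3+1/M.$$
Hence $(M-A)\rho^2(1-\rho)\le3/M$, and so $M-A\le1$. It follows that
$$\Big|f^\circ+\sum_k\alpha_k\,x(k)y(k)\Big|\le1\quad\text{everywhere.}$$
By (b), each $x(k)y(k)$ has mean $1-O(1/q)$ under $Q_0$ and mean $-1+O(1/q)$ under $Q_*$. Therefore
$$\mathbb E_{Q_*}f^\circ\ge M-O(q),\qquad\mathbb E_Pf=\mathbb E_Pf^\circ\le-M+O(q).$$
Since $I_{DV}(f)>0$, we have $\log Z_f\le\mathbb E_Pf$. Jensen's inequality now gives
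$$1+V(g_f)=\frac{\mathbb E_Qe^{2f}}{Z_f^2}\ge\delta\exp\big(2\,\mathbb E_{Q_*}f^\circ-2\,\mathbb E_Pf\big)\ge e^{2M-O(q)}.\qquad∎$$

Theorems 3 and 4 supply the lower bounds in Theorem 1.

### Proof of Theorem 5

The RKHS is the tensor square of the one-dimensional Gaussian RKHS. Put $a=1/B$, and define
$$\xi(x)=e^{-(x-a)^2/2}-e^{-(x+a)^2/2},\qquad u=\xi/\|\xi\|,\qquad\beta=\|\xi\|^2/4.$$
Direct calculation gives $\beta=(1-e^{-2a^2})/2\sim B^{-2}$, $u(\pm a)=\pm\sqrt\beta$ and $u(1)=e^{-1/2}+O(B^{-2})$. The critic $f_0=B\,u\otimes u$ has norm $B$. It satisfies $f_0(1,1)=B/e+O(1/B)$, and it is $O(1)$ at the other points of $\{-a,a,1\}^2$.

Let $Q_0$ be uniform on $\{\pm a\}^2$, and let $P_0$ be the distribution proportional to $e^{f_0}Q_0$. Put $\nu_0=\operatorname{sign}(xy)\,Q_0$ and $P_1=P_0+\nu_0/B$. Then $P_1$ has uniform marginals and $dP_1/dQ_0=1+O(1/B)$. The reproducing property gives $\langle\nu_0,f\rangle=\beta\langle f,u\otimes u\rangle_{\mathcal H}$.

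Let $\delta^2=B^{-5}e^{-B/e}$. Let $Q$ be the product law in which each coordinate equals $1$ with probability $\delta$ and is otherwise uniform on $\{\pm a\}$. Set
$$P=Q+(1-\delta)^2(P_1-Q_0).$$
Then $Q$ is the product of the marginals of $P$, and $r=1+O(1/B)$.

The functional $J(f)=\mathbb E_{P_0}f-\log\mathbb E_{Q_0}e^f$ is maximized by $f_0$. For $f$ in the ball,
$$I_{DV}(f)\le J(f)+\langle\nu_0,f\rangle/B+O(B\delta),\qquad I_{DV}(f_0)\ge J(f_0)+\langle\nu_0,f_0\rangle/B-O(B^{-5}).$$
An optimal $f$ therefore has $\langle f,u\otimes u\rangle_{\mathcal H}\ge B-O(B^{-2})$. This gives $\|f-f_0\|_{\mathcal H}^2=O(1/B)$, so $|f-f_0|\le1$ everywhere. Hence $Z_f=O(1)$, and
$$V(g_f)\ge\delta^2\big(g_f(1,1)-1\big)^2\ge cB^{-5}e^{B/e}.\qquad∎$$
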